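\documentclass[11pt,leqno]{article}
\usepackage{a4}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{pr}{\par\vspace{5pt}\noindent\textbf{\small Proof :}\\}{\hspace{\stretch{1}}\rule{1ex}{1ex}\par\vspace{5pt}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\title{On the best damping law for the pointwise stabilization of an elastic string}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a string with fixed ends and a damper at an irrational interior point $\xi$, and ask which relation between force and velocity makes the energy decay fastest. Rates are measured in the worst case over data whose slope and velocity have total variation at most one. The linear damper never does better than $t^{-1}$. We prove that if $\xi$ has bounded partial quotients, the square-root damper gives $t^{-2}$, and that this is also the exact rate of each nonzero solution with regular data. No force which only removes energy has a better worst-case rate. If $\xi$ has finite irrationality exponent $\nu$, the best power law has exponent $1/\nu$, and it doubles the decay exponent of the linear damper. The main step is a two-sided estimate of the settling time, for every irrational $\xi$ and every odd, continuous, nondecreasing law vanishing only at zero. Its two sides agree up to constants and a logarithmic factor. It also shows that Hassine's condition on $\xi$ is necessary for the rate $(\ln t)^{-2}$, whichever of these laws is used.
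\end{abstract}

\section{Introduction}
The decay of a string damped at one point depends on two choices, which have mostly been studied separately:
\begin{enumerate}
\item The position of the damper. For a linear damper inside the span, the decay is governed by the rational approximations of that position, see~\cite{BRT}, \cite{Tuc}, \cite{JTZ} and~\cite{AHT}.
\item The damping law. For a damper at an end, a linear law is already exponentially stabilizing, and power laws give slower rates, see~\cite{LT} and~\cite{VM}.
\end{enumerate}
In this paper we fix an irrational position $\xi\in(0,1)$ and look for the law that suits it best. We study the real solutions of
\begin{eqnarray}
\ddot u(x,t)-u''(x,t)=0&\text{in}&\big((0,\xi)\cup(\xi,1)\big)\times(0,+\infty),\label{s1}\\
u(\xi^-,t)=u(\xi^+,t),\quad u'(\xi^+,t)-u'(\xi^-,t)=F(t)&\text{for}&t>0,\label{s2}\\
u(0,t)=u(1,t)=0&\text{for}&t>0,\\
u(x,0)=u^0(x),\quad\dot u(x,0)=u^1(x)&\text{for}&x\in(0,1).\label{s4}
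\end{eqnarray}
Primes and dots stand for derivatives in $x$ and $t$, the data belong to $H^1_0(0,1)\times L^2(0,1)$, and $F$ is locally square integrable. We write $v(t)=\dot u(\xi,t)$. The energy
\[
\E(t)=\frac12\int_0^1|\dot u(x,t)|^2+|u'(x,t)|^2\ud x
\]
satisfies
\begin{equation}\label{en}
\E(t_1)-\E(t_2)=\int_{t_1}^{t_2}Fv\ud t .
\end{equation}
We call a solution \emph{passive} if $Fv\geq0$ almost everywhere. Its force may depend in any way on time and on the whole state. By a \emph{law} we mean an odd, continuous, nondecreasing function $g:\R\to\R$ with $g(r)>0$ for $r>0$. For each law, the problem~\eqref{s1}-\eqref{s4} with
\begin{equation}\label{fb}
F(t)=g(v(t))
\end{equation}
has a unique solution (see section~\ref{obs}), and this solution is passive. The power laws are $g_\gamma(r)=\sgn(r)|r|^\gamma$, $\gamma>0$.

We measure the data by
\[
N=N(u^0,u^1)=\Var_{(0,1)}(u^0)'+\Var_{\R}u^1,
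\]
where $\Var$ is the essential variation and $u^1$ is extended by zero. Let $\B$ be the set of data with $N\leq1$. The worst-case energy and the settling time of a law are
\[
\psi_g(t)=\sup_{(u^0,u^1)\in\B}\E(t),\qquad T_g(\epsilon)=\inf\{t\geq0:\ \psi_g(t)\leq\epsilon^2\}.
\]
The data are called \emph{regular} if they lie in the domain of the generator, that is, if $u^1\in H^1_0(0,1)$, $u^0$ is $H^2$ on each side of $\xi$, and $(u^0)'(\xi^+)-(u^0)'(\xi^-)=g(u^1(\xi))$. The number $N$ is finite for regular data, and also for a plucked string.

Much is known about the linear law $g_1$. Tucsnak~\cite{Tuc} showed that the uniform rate for regular data is never better than $1/t$. Polynomial rates under Diophantine conditions are given in~\cite{JTZ}, \cite{RS} and~\cite{CPSST}. In particular $1/t$ is reached when $\xi$ has bounded partial quotients. B\'egout and Soria~\cite{BS} obtain a rate for every irrational $\xi$. Hassine~\cite{Has} proves the rate $(\ln t)^{-2}$ when $\xi$ belongs to the set $\mathcal M$ of the points for which there are $K_1,K_2>0$ with
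\begin{equation}\label{M}
\sin^2\mu+\sin^2(\xi\mu)\sin^2((1-\xi)\mu)\geq K_2\,\e^{-K_1\mu}\qquad\text{for all large }\mu .
\end{equation}
One may ask whether these slow rates are imposed by the position, or only by the linearity of the damper. Our first result shows that the barrier $1/t$ is due to linearity. We write $A\asymp B$ when $A/B$ stays between two positive constants.

\begin{thm}\label{t1}
Let $\xi$ be irrational with bounded partial quotients.
\begin{itemize}
\item[i)] For $t\geq1$, with constants depending on $\xi$ and $\gamma$,
\[
\psi_{g_\gamma}(t)\asymp\begin{cases}t^{-2\gamma/(1-\gamma)}&\text{if }0<\gamma\leq1/2,\\ t^{-1/\gamma}&\text{if }\gamma\geq1/2.\end{cases}
\]
The fastest of these rates is $t^{-2}$, and it occurs only for $\gamma=1/2$.
\item[ii)] For $\gamma=1/2$, every solution with nonzero regular data satisfies
\[
\E(t)\asymp t^{-2},\qquad\|u'(\cdot,t)\|_{L^\infty}+\|\dot u(\cdot,t)\|_{L^\infty}\asymp t^{-1},\qquad t\geq1,
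\]
with constants depending on $\xi$ and on the data.
\end{itemize}
\end{thm}

Part i) is a special case of an estimate for all positions and all laws. Let $p_n/q_n$, with $q_0=1$, be the convergents of $\xi$. We recall that $|q_n\xi-p_n|<1/q_{n+1}$, see~\cite{K}. For $s,\epsilon\in(0,1]$ we set
\begin{equation}\label{Theta}
Q(s)=\min\{q_n:\ q_n>1/s\},\qquad
\Theta_g(\epsilon)=\sup_{\epsilon\leq s\leq1}\left(\frac{s\,Q(s)}{g(s/Q(s))}+\frac{s}{g^{-1}(s)}\right),
\end{equation}
where $g^{-1}(s)=\inf\{r\geq0:\ g(r)\geq s\}\in(0,+\infty]$.

\begin{thm}\label{t2}
Let $\xi\in(0,1)$ be irrational.
\begin{itemize}
\item[i)] There are $C>0$ and $c\in(0,1)$, depending only on $\xi$, such that for every law $g$ and every $\epsilon\in(0,1/16]$,
\begin{equation}\label{main}
\frac1{512}\,\Theta_g(16\epsilon)\leq T_g(\epsilon)\leq C\int_{c\epsilon}^1\Theta_g(s)\,\frac{\mathrm ds}{s}.
\end{equation}
\item[ii)] For every $s\in(0,1]$ there are smooth data in $\B$, regular for every law, such that each passive solution with these data satisfies $\E(t)>(s/16)^2$ for $0\leq t<Q(s)/256$.
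\item[iii)] Every law has $\Theta_g\geq Q$, and the linear law has $\Theta_{g_1}=Q^2+1$. The law $g_*$ given by
\[
g_*(r)=\min\{q_{n+1}r,\,1/q_n\}\ \text{ for }\ q_{n+1}^{-2}\leq r\leq q_n^{-2},\qquad g_*(r)=\sqrt r\ \text{ for }\ r\geq1,
\]
has $\Theta_{g_*}=2Q$.
\end{itemize}
\end{thm}

Taking $s=1/(256t)$ in ii), we see that no passive strategy, at any irrational position, has worst-case energy below $(4096\,t)^{-2}$ at a time $t\geq1$. The right side of~\eqref{main} is at most $C'\ln(1/\epsilon)\,\Theta_g(c\epsilon)$. Up to this logarithm and to the constants, the best settling time is therefore the square root of the linear one, and $g_*$ achieves it. We do not remove the logarithm in general. It is absent in Theorem~\ref{t1}, and it has no effect on the following statement.

\begin{thm}\label{t3}
Let $\xi\in(0,1)$ be irrational, and let $\rho(g)=\sup\{\rho:\ \psi_g(t)=O(t^{-\rho})\}$.
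\begin{itemize}
\item[i)] If the irrationality exponent $\nu=1+\limsup_n\ln q_{n+1}/\ln q_n$ is finite, then
\[
\rho(g_\gamma)=\frac{2}{\max\{\nu\gamma+\nu-2,\ 1/\gamma-1\}},\qquad
\max_g\rho(g)=\rho(g_{1/\nu})=\frac2{\nu-1}=2\rho(g_1),
\]
where the second maximum is over all laws.
\item[ii)] The following are equivalent: {\rm(a)} $\xi\in\mathcal M$; {\rm(b)} $\ln q_{n+1}=O(q_n)$; {\rm(c)} $\psi_g(t)=O((\ln t)^{-2})$ for every power law; {\rm(d)} $\psi_g(t)=O((\ln t)^{-2})$ for some law.
\end{itemize}
\end{thm}

The restriction $N\leq1$ is a normalization, since $u/N$ obeys the law $r\mapsto g(Nr)/N$. The worst-case lower bounds come from eigenfunctions with $\|(u^0)''\|_{L^2}\leq1$ and $u^1=0$. Hence the rates for power laws are the same in the usual class of regular data bounded in piecewise $H^2\times H^1$. Our optimality statements concern this level of regularity. For data in the domains of higher powers of the generator the linear rate improves, whereas the rate in Theorem~\ref{t1}~ii) does not.

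The closest mathematical results we know are those of Ammari, Bchatnia and El Mufti~\cite{ABE} and of Paunonen and Seifert~\cite{PS}. They treat nonlinear damping, with bounded control operators, under a weak observability inequality, and their bounds are at best the linear ones. Non-Lipschitz feedbacks can give finite-time stability when they act on the boundary of an exactly controllable system~\cite{PR}, which Theorem~\ref{t1}~ii) excludes in its setting. In engineering, Main and Jones~\cite{MJ} studied power-law dampers near the end of a cable by an approximate one-mode analysis, and pointed out possible advantages over the linear damper. To our knowledge, an improvement of the asymptotic rate and its link with the arithmetic of $\xi$ are new.

The two terms of $\Theta_g$ describe two ways in which a damper fails. If it is too soft, it hardly acts on a mode with a node close to $\xi$. If it is too stiff, it clamps the string and absorbs little energy. The usual method compares the solution with the free string and treats $F$ as an error, so it cannot benefit from $|F|\gg|v|$. We compare instead with the string \emph{clamped} at $\xi$, over a time of order $q_n$. This gives an observability estimate in which the Diophantine loss multiplies only the $L^1$ norm of $v$, and not $F$.

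Section~\ref{obs} contains this observability estimate. In section~\ref{set} we deduce Theorem~\ref{t2} and Theorem~\ref{t1}~i). Section~\ref{ind} proves Theorem~\ref{t1}~ii). The arithmetic consequences stated in Theorem~\ref{t3} are derived in Appendix~\ref{app}.

\section{Observability estimate}\label{obs}
In this section and the next, $C$ denotes constants depending only on $\xi$. We set
\[
\alpha=2\xi,\qquad\beta=2(1-\xi),\qquad\ell=\min\{\alpha,\beta\}.
\]
By d'Alembert's formula and the Dirichlet conditions, there are functions $X$ and $Y$ on $(0,+\infty)$ such that
\begin{equation}\label{dal}
(u'\pm\dot u)(x,t)=\begin{cases}X(t+\xi\pm x)&\text{for }0<x<\xi,\\ Y(t+1-\xi\pm(x-1))&\text{for }\xi<x<1.\end{cases}
\end{equation}
Thus $X(t)$ and $Y(t)$ are the waves that reach the damper at time $t$ from the left and from the right. The data prescribe $X$ on $(0,\alpha)$ and $Y$ on $(0,\beta)$, and~\eqref{s2} is equivalent to
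\begin{equation}\label{sys}
X(t+\alpha)=X(t)+2v(t),\qquad Y(t+\beta)=Y(t)-2v(t),\qquad F+2v=Y-X .
\end{equation}
Under~\eqref{fb} we have $v=h(Y-X)$, where $h$ is the inverse of $r\mapsto g(r)+2r$. The function $h$ is odd, nondecreasing and $\frac12$-Lipschitz. System~\eqref{sys} is then solved uniquely on successive intervals of length $\ell$, which gives the well-posedness. From~\eqref{dal} we get
\begin{equation}\label{EXY}
4\E(t)=\int_t^{t+\alpha}X^2+\int_t^{t+\beta}Y^2,\qquad\int_t^{t+\alpha}X=2u(\xi,t)=-\int_t^{t+\beta}Y .
\end{equation}

For a passive solution, $F$ and $v$ have the same sign. Hence $2v=\theta(Y-X)$ with $\theta=\theta(t)\in[0,1]$, and
\begin{equation}\label{ds}
X(t+\alpha)=(1-\theta)X(t)+\theta Y(t),\qquad Y(t+\beta)=\theta X(t)+(1-\theta)Y(t).
\end{equation}
A doubly stochastic structure of this kind is used for distributed damping in~\cite{AAD}. By convexity,
\begin{equation}\label{cvx}
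|X(t+\alpha)|^a+|Y(t+\beta)|^a\leq|X(t)|^a+|Y(t)|^a,\qquad a=1,2,
\end{equation}
so that $\int_t^{t+\alpha}|X|^a+\int_t^{t+\beta}|Y|^a$ is nonincreasing. Moreover $X$ and $Y$ stay in the smallest closed interval containing the essential ranges of $(u^0)'\pm u^1$. This interval has length at most $N$, and it contains $0$ by~\eqref{EXY}. Therefore
\begin{equation}\label{sup}
|X|\leq N,\qquad|Y|\leq N,\qquad|F|+2|v|=|Y-X|\leq N .
\end{equation}

Assume now~\eqref{fb}. We bound the variation by comparing the solution with its translates, as one does for monotone difference schemes~\cite{CM}. Since $2h$ is nondecreasing and $1$-Lipschitz, the differences $X(\cdot+\eta)-X$ and $Y(\cdot+\eta)-Y$ also satisfy~\eqref{ds}, with another $\theta\in[0,1]$. So
\[
\int_t^{t+\alpha}|X(\cdot+\eta)-X|^a+\int_t^{t+\beta}|Y(\cdot+\eta)-Y|^a
\]
is nonincreasing in $t$. By~\eqref{dal}, $\Var_{(0,\alpha)}X+\Var_{(0,\beta)}Y\leq2N$. Together with the bound $N$ on the oscillation, this shows that for $a=1$, $t=0$ and $0<\eta<\ell$ the above quantity is at most $4N\eta$. Letting $\eta\to0$ we obtain
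\begin{equation}\label{bv}
\Var_{(t,t+\alpha)}X+\Var_{(t,t+\beta)}Y\leq4N,\qquad t\geq0 .
\end{equation}
For regular data we have $X\in H^1(0,\alpha)$, $Y\in H^1(0,\beta)$ and $v(0)=u^1(\xi)$. Then~\eqref{sys} creates no jump at $\alpha$ or $\beta$, so $X$ and $Y$ are locally $H^1$. The case $a=2$ gives a constant $R$, depending on the data, such that
\begin{equation}\label{h1}
\int_t^{t+\alpha}\dot X^2+\int_t^{t+\beta}\dot Y^2\leq R^2,\qquad t\geq0 .
\end{equation}

The arithmetic enters through the Denjoy-Koksma inequality~\cite[Chapter VI]{Her}. Let $f$ be $L$-periodic, with variation $V$ on the circle $\R/L\mathbb Z$. Let $\omega/L$ be irrational and $|\omega/L-m/n|<1/n^2$, with $m,n$ coprime and $n\geq1$. Then, for almost every $t$,
\begin{equation}\label{dk}
\bigg|\sum_{k=0}^{n-1}f(t+k\omega)-\frac nL\int_0^Lf\,\bigg|\leq V .
\end{equation}

Let $p/q$ be a convergent of $\xi$ with $q\geq\bar q:=16/(\alpha\beta)$. We have $|p-q\xi|<1/(q+1)<\ell/2$, and hence $0<p<(q+1)\xi$ and $0<q-p<(q+1)(1-\xi)$. It follows that
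\[
\left|\frac\beta\alpha-\frac{q-p}p\right|=\frac{|p-q\xi|}{p\,\xi}<\frac1{p^2},\qquad
\left|\frac\alpha\beta-\frac p{q-p}\right|=\frac{|p-q\xi|}{(q-p)(1-\xi)}<\frac1{(q-p)^2}.
\]
So~\eqref{dk} applies with $(L,\omega,n)=(\alpha,\beta,p)$ and with $(L,\omega,n)=(\beta,\alpha,q-p)$. We set $\tau=p\beta$. Then
\begin{equation}\label{tau}
4\leq\tfrac14\alpha\beta q\leq\tau\leq2q,\qquad|\tau-(q-p)\alpha|<\ell .
\end{equation}
In particular, a progression of step $\beta$ has at most $2p$ points in $[0,\tau]$, and a progression of step $\alpha$ has at most $2(q-p)$.

Let $X_0$ be the $\alpha$-periodic extension of $X_{|(0,\alpha)}$, and $Y_0$ the $\beta$-periodic extension of $Y_{|(0,\beta)}$. These are the waves of the string clamped at $\xi$. The next lemma bounds the sum of all the waves that one ray meets at the damper.

\begin{lem}\label{flux}
Consider a passive solution and $a\in\{1,2\}$. Let $V_a$ be the sum of the variations of $|X_0|^a$ and $|Y_0|^a$ on their circles. Then, for almost every $t$,
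\[
\sum_{j:\ 0\leq t+j\alpha\leq\tau}|Y(t+j\alpha)|^a+\sum_{k:\ 0\leq t+k\beta\leq\tau}|X(t+k\beta)|^a\leq C\big(q\,\E(0)^{a/2}+V_a\big).
\]
\end{lem}
\begin{pr}
For the first sum we may assume that $t$ is the last point of its progression in $[0,\tau]$. We add the inequalities~\eqref{cvx} at the times $t-j\alpha-k\beta\geq0$, where $j\geq0$ and $k\geq1$. For fixed $j$, the terms in $Y$ telescope to
\[
|Y(t-j\alpha)|^a-|Y_0(t-j\alpha)|^a .
\]
For fixed $k$, the terms in $X$ telescope to
\[
|X(t-k\beta+\alpha)|^a-|X_0(t-k\beta)|^a\geq-|X_0(t-k\beta)|^a .
\]
Therefore
\[
\sum_{0\leq j\leq t/\alpha}|Y(t-j\alpha)|^a\leq\sum_{0\leq j\leq t/\alpha}|Y_0(t-j\alpha)|^a+\sum_{1\leq k\leq t/\beta}|X_0(t-k\beta)|^a .
\]
Each sum on the right is covered by two blocks to which~\eqref{dk} applies. The means of $|X_0|^a$ and $|Y_0|^a$ are at most $(4\E(0)/\ell)^{a/2}$, and the bound follows. For the second sum we exchange $(X,\alpha)$ and $(Y,\beta)$.
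\end{pr}

We can now state the observability estimate.

\begin{thm}\label{tobs}
For every law, all data in $\B$, every convergent $p/q$ with $q\geq\bar q$ and every $t\geq0$, we have
\begin{equation}\label{O}
\tau\,\E(t+\tau)\leq C\left(\int_t^{t+\tau}F^2+\Big(q\sqrt{\E(t)}+1\Big)\int_t^{t+\tau}|v|+\sqrt{\E(t)}\right).
\end{equation}
\end{thm}
\begin{pr}
The assumption on the data is used only through~\eqref{sup} and~\eqref{bv}, which hold at all times. We may therefore take $t=0$. The variations of $X_0$ and $Y_0$ on their circles add up to at most $6$, and so $V_1\leq6$.

Integrating~\eqref{EXY} over $(0,\tau-2)$ gives $4(\tau-2)\E(\tau)\leq2\int_0^\tau(X^2+Y^2)$. Since $\tau\geq4$, $Y-X=F+2v$ and $|v|\leq\frac12$, we get
\begin{equation}\label{o1}
\tau\,\E(\tau)\leq\int_0^\tau(X^2+Y^2)\leq\int_0^\tau\big(2F^2+4|v|\big)+2\int_0^\tau XY .
\end{equation}
It remains to bound the last integral from above. We write
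\[
XY=X_0Y_0+(X-X_0)Y+X_0(Y-Y_0).
\]
For the first term we use $\tau=p\beta$, then~\eqref{dk} and~\eqref{EXY}:
\[
\int_0^\tau X_0Y_0=\int_0^\beta Y(t)\sum_{k=0}^{p-1}X_0(t+k\beta)\ud t\leq-\frac{4p}\alpha\,u(\xi,0)^2+6\int_0^\beta|Y|\leq C\sqrt{\E(0)} .
\]
If $v$ is extended by zero to negative times, \eqref{sys} gives
\[
(X-X_0)(t)=2\sum_{j\geq1}v(t-j\alpha),\qquad(Y-Y_0)(t)=-2\sum_{k\geq1}v(t-k\beta).
\]
The integral of the other two terms is thus
\[
2\int_0^\tau v(t)\bigg(\sum_{j\geq1,\ t+j\alpha\leq\tau}Y(t+j\alpha)-\sum_{k\geq1,\ t+k\beta\leq\tau}X_0(t+k\beta)\bigg)\ud t .
\]
By Lemma~\ref{flux} with $a=1$, and by~\eqref{dk} applied to $|X_0|$, the bracket has modulus at most $C(q\sqrt{\E(0)}+1)$. Inserting these bounds in~\eqref{o1} proves~\eqref{O}.
\end{pr}

\section{Settling time estimate}\label{set}
In this section we prove Theorem~\ref{t2}, beginning with part iii). If $g(s/Q(s))\leq s$, the first term in~\eqref{Theta} is at least $Q(s)$. Otherwise $g^{-1}(s)\leq s/Q(s)$, and the second term is at least $Q(s)$. Hence
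\begin{equation}\label{TQ}
\Theta_g\geq Q .
\end{equation}
The function $Q$ is nonincreasing, so $\Theta_{g_1}=Q^2+1$. The function $g_*$ is a law, since its pieces agree with $\sqrt r$ at the points $q_n^{-2}$. For $1/q_{n+1}<s\leq1/q_n$ we have $Q(s)=q_{n+1}$, $g_*(s/q_{n+1})=s$ and $g_*^{-1}(s)=s/q_{n+1}$. This gives $\Theta_{g_*}=2Q$.

\medskip
\emph{The upper bound in~\eqref{main}.} Let $\delta\in(0,1/\bar q]$ be a constant to be fixed below. For $0<\epsilon\leq1$ we put $s=\delta\epsilon$ and $q=Q(s)$, so that $q>1/s\geq\bar q$. Take data in $\B$. We claim that
\begin{equation}\label{split}
F^2\leq s^2+\Theta_g(s)\,Fv,\qquad q|v|\leq s+\frac{\Theta_g(s)}s\,Fv .
\end{equation}
Indeed, if $|F|>s$, then $|v|\geq g^{-1}(|F|)\geq|F|/\Theta_g(s)$, because $|F|\leq1$. If $|v|>s/q$, then $|F|\geq g(s/q)\geq sq/\Theta_g(s)$.

Suppose that $\epsilon^2\leq\E\leq4\epsilon^2$ on an interval $[t_1,t_2]$, and let $[t,t+\tau]\subset[t_1,t_2]$. Since $1\leq qs=\delta q\epsilon$, Theorem~\ref{tobs} gives
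\[
\tau\epsilon^2\leq C\left(\int_t^{t+\tau}\big(F^2+\epsilon\,q|v|\big)+\delta q\epsilon^2\right).
\]
By~\eqref{split}, \eqref{tau} and~\eqref{en}, there is $C_1$ depending only on $\xi$ such that
\[
\tau\epsilon^2\leq C_1\delta\,\tau\epsilon^2+C_1\delta^{-1}\Theta_g(s)\big(\E(t)-\E(t+\tau)\big).
\]
We fix $\delta\leq1/(2C_1)$ and absorb the first term. We then add the resulting inequalities over consecutive intervals of length $\tau$. The total loss of energy is at most $3\epsilon^2$, and $\tau\leq2\Theta_g(s)$ by~\eqref{tau} and~\eqref{TQ}. Hence
\[
t_2-t_1\leq\tau+6C_1\delta^{-1}\Theta_g(s)\leq C\,\Theta_g(\delta\epsilon).
\]
The energy is continuous and nonincreasing, and $\E(0)\leq\frac12$. We apply the last bound at each level $2^j\epsilon\leq1$. As $\Theta_g$ is nonincreasing, we obtain
\[
T_g(\epsilon)\leq C\sum_{j\geq0,\ 2^j\epsilon\leq1}\Theta_g(2^j\delta\epsilon)\leq\frac C{\ln2}\int_{\delta\epsilon/2}^1\Theta_g(s)\,\frac{\mathrm ds}s .
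\]

\medskip
\emph{The lower bounds.} Let $s\in(0,1]$. We choose $n$ with $q_n\leq1/s<q_{n+1}=Q(s)$ and consider the free vibration
\[
\phi(x,t)=\frac s{4\pi q_n}\sin(\pi q_nx)\cos(\pi q_nt).
\]
Its data are regular for every law, and they satisfy $N=sq_n/2\leq1$ and $\|(u^0)''\|_{L^2}\leq1$. Its energy is $s^2/64$. Its velocity $b(t)=\dot\phi(\xi,t)$ obeys
\[
|b|\leq\frac s4|\sin(\pi q_n\xi)|\leq\frac s{Q(s)} .
\]
Let $u$ be a passive solution with the same data. By~\eqref{ds} we have $|X|,|Y|\leq s/4$, and so $|F|\leq s/2$. Suppose that $\E(t)\leq s^2/256$. By the triangle inequality, the energy of $u-\phi$ at time $t$ is at least $(s/8-s/16)^2=s^2/256$. The function $u-\phi$ solves~\eqref{s1}-\eqref{s4} with force $F$ and zero data. Applying~\eqref{en} to $u-\phi$ and to $u$, we find
\begin{equation}\label{low}
\frac{s^2}{256}\leq\int_0^tF(b-v),\qquad\frac{s^2}{256}\leq\int_0^tFv .
\end{equation}
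Since $F(b-v)\leq|Fb|\leq s^2/Q(s)$, the first inequality gives $t\geq Q(s)/256$. This proves part ii).

Assume in addition that $F=g(v)$. The product $g(v)(b-v)$ is positive only when $v$ lies between $0$ and $b$, so it is at most $|b|\,g(|b|)$. Also, $|F|<s$ implies $|v|\leq g^{-1}(s)$, and so $Fv\leq s\,g^{-1}(s)$. The two inequalities~\eqref{low} now yield
\[
256\,t\geq\frac{s\,Q(s)}{g(s/Q(s))}\qquad\text{and}\qquad256\,t\geq\frac s{g^{-1}(s)} .
\]
If $\psi_g(t)\leq\epsilon^2$, these hold for every $s\in[16\epsilon,1]$. This gives the lower bound in~\eqref{main} and ends the proof of Theorem~\ref{t2}.

\medskip
For a power law, \eqref{Theta} reads
\begin{equation}\label{pow}
\Theta_{g_\gamma}(\epsilon)=\sup_{\epsilon\leq s\leq1}\big(s^{1-\gamma}Q(s)^{1+\gamma}+s^{1-1/\gamma}\big).
\end{equation}
If $\xi$ has bounded partial quotients, then $Q(s)\asymp1/s$. Both sides of~\eqref{main} are then of order $\epsilon^{-\lambda}$, where $\lambda=\max\{2\gamma,1/\gamma-1\}\geq1$. Since $\psi_{g_\gamma}$ is nonincreasing, it follows that $\psi_{g_\gamma}(t)\asymp t^{-2/\lambda}$. This is Theorem~\ref{t1}~i). The same computation applies to positive multiples of $g_\gamma$. By scaling, $\E(t)=O(t^{-2/\lambda})$ whenever $N$ is finite.

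\section{Estimate of individual solutions}\label{ind}
We now prove Theorem~\ref{t1}~ii). Here $\xi$ has bounded partial quotients, $g=g_{1/2}$, and the data are regular and nonzero. Constants may depend on the data. The functions $X$, $Y$ and $F$ are continuous, $Fv=|F|^3$, and by section~\ref{set} the function
\[
\sigma(t)=t\sqrt{\E(t)}
\]
is bounded. Each statement below about $(X,Y,\alpha)$ also holds for $(Y,X,\beta)$.

For $t\geq1$ we follow one ray, and set $x_k=X(t+k\alpha)$ and $y_k=Y(t+k\alpha)$. There is a convergent with $q\geq\bar q$, $\tau>t$ and $q\leq Ct$. We apply Lemma~\ref{flux} with $a=2$ and with $t$ as the origin of time. By~\eqref{h1} and the Cauchy-Schwarz inequality, $V_2\leq8R\sqrt{\E(t)}$. Since $Y$ is continuous, we obtain
\begin{equation}\label{ray}
\sum_{0\leq k\leq t/\alpha}y_k^2\leq C\Big(t\,\E(t)+\sqrt{\E(t)}\Big)\leq\frac{C\sigma(t)}t .
\end{equation}

Next, $x_{k+1}=x_k+2h(y_k-x_k)$. If $d=F+2F|F|$, then $|h(d)|=F^2$. Hence $d^2/(1+2N)^2\leq|h(d)|\leq d^2$ for $|d|\leq N$. We deduce that, for some $c\in(0,1)$,
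\begin{equation}\label{rec}
|x_k|-4x_k^2-4y_k^2\leq|x_{k+1}|\leq|x_k|-c\,x_k^2+24y_k^2 .
\end{equation}
Indeed, $|x_{k+1}-x_k|\leq4x_k^2+4y_k^2$. This gives the left inequality, and also the right one when $|y_k|>|x_k|/2$. In the remaining case we may assume $x_k\geq0$. Then $x_k-y_k\geq x_k/2$, and so
\[
-\frac{x_k}2\leq y_k\leq x_{k+1}\leq x_k-\frac{x_k^2}{2(1+2N)^2}.
\]
This suffices, because $x_k/2\leq x_k-x_k^2/(2N)$.

\medskip
\emph{Uniform decay.} Let $z_k=|x_k|-24\sum_{j<k}y_j^2$. By~\eqref{rec}, $z_{k+1}\leq z_k-cx_k^2$. If $z_n>0$ for some $n\geq1$, then $0<z_k\leq|x_k|$ for $k\leq n$. It follows that $1/z_{k+1}\geq1/z_k+c$ for $k<n$, and so $z_n\leq1/(cn)$. With~\eqref{ray} we get, whatever the sign of $z_n$,
\[
|X(t+n\alpha)|\leq\frac1{cn}+\frac Ct,\qquad1\leq n\leq t/\alpha .
\]
Given a large time $t'$, we take $n=\lfloor t'/(2\alpha)\rfloor$ and $t=t'-n\alpha$. We argue in the same way for $Y$, and conclude that
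\begin{equation}\label{unif}
|F(t)|\leq|X(t)|+|Y(t)|\leq C_0/t,\qquad t\geq1 .
\end{equation}
By~\eqref{dal} this is the upper bound in $L^\infty$. It remains to show that $\inf_{t\geq1}\sigma(t)>0$, which also gives the lower bound in $L^\infty$.

\medskip
\emph{The energy has no sudden drop.} By~\eqref{EXY} and~\eqref{en},
\begin{equation}\label{F2}
\int_t^{t+\ell}F^2\leq8\E(t),\qquad\text{and hence}\qquad\E(t+\ell)\geq\Big(1-8\sup_{[t,t+\ell]}|F|\Big)\E(t).
\end{equation}
If $\E$ vanished for the first time at $t_*>0$, the continuous function $F$ would vanish on $[t_*,+\infty)$. Then~\eqref{F2} would fail for $t$ slightly less than $t_*$. So $\E>0$ at all times. Let $t_0=\max\{2,16C_0\}$. Iterating~\eqref{F2} and using~\eqref{unif}, we find $c_0>0$ such that
\begin{equation}\label{dbl}
\E(2t)\geq(1-8C_0/t)^{t/\ell+1}\,\E(t)\geq c_0\,\E(t),\qquad t\geq t_0 .
\end{equation}

\medskip
\emph{Rays persist while $\sigma$ is small.} Let $\kappa=\ell/128$. We claim that there is $\delta_0>0$ with the following property. If $t_0\leq t\leq t_2$, if $\sigma\leq\delta_0$ on $[t,t_2]$, and if $t'$ is the point of $t+\alpha\mathbb Z$ in $[t_2,t_2+\alpha)$, then
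\begin{equation}\label{per}
|X(t)|\geq\frac\kappa t\quad\Longrightarrow\quad|X(t')|\geq\frac\kappa{2t_2}.
\end{equation}
To see this, let $n=\lceil t/\alpha\rceil\leq2t/\ell$ and $w_k=\min\{|x_k|,\kappa/t\}$, so that $w_0=\kappa/t$. We have $|x_k|\leq1/16$, and $r\mapsto r-4r^2$ increases on $[0,1/8]$. So~\eqref{rec} gives $w_{k+1}\geq w_k-4\kappa^2/t^2-4y_k^2$. By~\eqref{ray}, if $\delta_0$ is small enough,
\[
w_k\geq\frac\kappa t-\frac\kappa{16t}-\frac{C\delta_0}t\geq\frac\kappa{2t},\qquad0\leq k\leq n .
\]
If $t+n\alpha\geq t_2$, this proves~\eqref{per}. Otherwise $|X(t+n\alpha)|\geq\kappa/(t+n\alpha)$, because $n\alpha\geq t$, and we start again from $t+n\alpha$. The process ends after finitely many steps.

\medskip
\emph{Conclusion.} Let $\delta=\min\{\delta_0,\sigma(t_0)\}>0$, and let $t_2>t_0$ satisfy $\sigma(t_2)<\delta$. Let $t_1$ be the last time in $[t_0,t_2]$ at which $\sigma=\delta$. If $t_2\leq2t_1$, then $\sigma(t_2)^2\geq c_0\delta^2$ by~\eqref{dbl}.

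If $t_2>2t_1$, then $\sigma(2t_1)\leq\sigma(t_1)$, that is $\E(2t_1)\leq\E(t_1)/4$. By~\eqref{en} and~\eqref{F2},
\[
\int_{t_1}^{2t_1}|F|^3\geq\frac34\,\E(t_1),\qquad\int_{t_1}^{2t_1}F^2\leq\frac{16\,t_1}\ell\,\E(t_1).
\]
The times where $|F|\leq2\kappa/t_1$ thus contribute at most $\E(t_1)/4$ to the first integral. By~\eqref{unif}, the other times form a set $G\subset[t_1,2t_1]$ of measure at least $\delta^2t_1/(2C_0^3)$. At each $t\in G$, one of $|X(t)|$ and $|Y(t)|$ is at least $\kappa/t$. By symmetry we may assume that this holds for $X$ on a subset $G'$ of at least half that measure.

The map $t\mapsto t'$ is a piecewise translation, and it is at most $(2t_1/\ell)$-to-one on $[t_1,2t_1]$. The image of $G'$ therefore has measure at least $\ell\delta^2/(8C_0^3)$. By~\eqref{per} and~\eqref{EXY},
\[
4\E(t_2)\geq\frac{\kappa^2}{4t_2^2}\cdot\frac{\ell\delta^2}{8C_0^3}.
\]
In both cases $\sigma(t_2)$ is bounded below by a positive constant independent of $t_2$. Since $\sigma$ is continuous and positive on $[1,t_0]$, Theorem~\ref{t1} is proved.

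\appendix
\section{Appendix}\label{app}
We deduce Theorem~\ref{t3} from Theorem~\ref{t2}.

Suppose first that $\nu$ is finite, and recall that $\nu\geq2$. If $\eta>\nu-1$, then $Q(s)=O(s^{-\eta})$. If $\eta<\nu-1$, then $Q(s)\geq s^{-\eta}$ for infinitely many of the values $s=1/q_n$. By~\eqref{pow} and~\eqref{main},
\[
\limsup_{\epsilon\to0}\frac{\ln T_{g_\gamma}(\epsilon)}{\ln(1/\epsilon)}=\limsup_{\epsilon\to0}\frac{\ln\Theta_{g_\gamma}(\epsilon)}{\ln(1/\epsilon)}=\max\Big\{\nu\gamma+\nu-2,\ \frac1\gamma-1\Big\}.
\]
Since $\psi_{g_\gamma}$ is nonincreasing, the left side equals $2/\rho(g_\gamma)$. The first entry of the maximum increases with $\gamma$ and the second decreases. Both equal $\nu-1$ at $\gamma=1/\nu$, which is therefore the only best power. For an arbitrary law, \eqref{main} and~\eqref{TQ} give $T_g(\epsilon)\geq Q(16\epsilon)/512$, and hence $\rho(g)\leq2/(\nu-1)$. This proves part i). In particular, since $\nu=2$ for almost every $\xi$ (see~\cite{K}), the square-root damper gives $\psi_{g_{1/2}}(t)=t^{-2+o(1)}$ at almost every position.

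We turn to part ii). At $\mu=\pi q_n$, the left side of~\eqref{M} is $\sin^4(\pi q_n\xi)\leq(\pi/q_{n+1})^4$. So (a) implies (b).

The converse is contained in the appendix of~\cite{Has}, and we include a short proof. Let $d_m$ be the distance from $m\xi$ to the nearest integer. For $q_n\leq m<q_{n+1}$ we have $d_m\geq1/(2q_{n+1})$, see~\cite{K}. So (b) gives $d_m\geq\e^{-Cm}$. Write $\mu=\pi m+r$ with $|r|\leq\pi/2$. If $|r|\geq d_m$, then $|\sin\mu|\geq2d_m/\pi$. Otherwise $|\sin(\xi\mu)|$ and $|\sin((1-\xi)\mu)|$ are both at least $2d_m-|r|\geq d_m$. In either case~\eqref{M} holds.

Under (b) we have $Q(s)\leq\e^{C/s}$. Then~\eqref{pow} and~\eqref{main} give $T_{g_\gamma}(\epsilon)\leq\e^{C_\gamma/\epsilon}$, which is (c). Clearly (c) implies (d). Finally, Theorem~\ref{t2}~ii) with $s=1/q_n$ shows that
\[
\psi_g(q_{n+1}/512)\geq(16q_n)^{-2}
\]
for every law $g$. Hence (d) implies (b), and the proof is complete.

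\end{document}
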